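# The Price of Correlated Noise in Contextual Uplifting Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a contextual combinatorial uplifting bandit, a learner treats at most $L$ of $m$ individuals in each of $T$ rounds, choosing among $Z$ treatments whose expected payoffs are linear in $d$ features. We determine the minimax regret when the noise within a round may be arbitrarily correlated. For long horizons it is $\sqrt{d(d+L)ZLT}$, up to logarithmic factors that do not involve $m$, whether or not the baseline is known. Compared with independent noise, correlation is thus free when $L\le d$ and costs a factor $\sqrt{L/d}$ otherwise. In contrast, every policy that ranks individuals by an index, including the algorithm of Hsieh, Kasiviswanathan and Kveton, pays a factor $\sqrt L$. The optimal rate is attained by a polynomial-time algorithm that gives a nuclear-norm bonus to the batch as a whole.

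## 1 Introduction

Many bandit problems are played in batches: the learner acts on many individuals at once and sees their outcomes together. If the outcomes are independent, a batch of size $L$ is worth about as much as $L$ sequential observations (Takemura et al., 2021; Chan et al., 2021).

This paper asks what a batch is worth when nothing is known about the dependence between its outcomes. We work in the contextual combinatorial uplifting bandit of Hsieh et al. (2022, Section 8 and Appendix C), where the learner looks for the individuals whose payoffs a treatment raises most above a baseline. Dependence is common in such problems.

**(a) Targeted Campaigns.** A retailer sends offers to $L$ customers every week. Weather or a competitor's sale moves the purchases of many customers together, and the retailer does not know which ones.

**(b) Batched Experiments.** A laboratory tests $L$ compounds every day. Measurements made on the same day share errors from reagents and instruments.

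Hsieh et al. allow arbitrary correlation in their non-contextual results, but assume independence in this model. Their Theorem 5 bounds the regret of their algorithm, C2UpUCB, by $\sqrt{\max(d,L)\,dZLT}$ times logarithmic factors that involve $m$. They leave open whether $m$ can be removed. For correlated noise, their Remark 3 states a bound of order $dL\sqrt{ZT}$ when the baseline is known, and warns that estimating an unknown baseline may cost a factor $\sqrt m$.

**Our Contributions.** We determine how far each of these bounds can be improved (Table 1). Under independent noise, a small change to C2UpUCB removes $m$ and gives the optimal rate $d\sqrt{ZLT}$.

The main results concern correlated noise. The bound $dL\sqrt{ZT}$ is what one gets by counting a batch as a single observation. We prove that no index policy can improve on it, and that no policy at all can improve on $\sqrt{d(d+L)ZLT}$ (Theorem 1). We then attain the latter rate with an unknown baseline, adaptively chosen features and no dependence on $m$ (Theorem 2). This gains a factor $\sqrt{\min(d,L)}$ over every index policy.

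| Noise | Policies | Upper bound of Hsieh et al. | This paper |
|---|---|---|---|
| Independent | All | $\sqrt{d(d+L)ZLT}$, with $\log m$ | $\tilde\Theta(d\sqrt{ZLT})$ |
| Arbitrary | Index policies | $dL\sqrt{ZT}$, known baseline | $\Omega(dL\sqrt{ZT})$ |
| Arbitrary | All | $dL\sqrt{ZT}$, known baseline | $\tilde\Theta(\sqrt{d(d+L)ZLT})$ |

**Table 1:** Worst-case regret for long horizons. Our upper bounds hold with an unknown baseline, and our lower bounds with a known one.

**Organization.** Section 2 defines the model and Section 3 treats independent noise. Section 4 gives the lower bounds and Section 5 the matching algorithm. Section 6 considers other constraints on the treated set. Earlier work is discussed in Section 7, and the proofs are in the appendices.

## 2 Problem Description

The treatments are $1,\dots,Z$, and $0$ stands for no treatment. Each $z\in\mathcal Z_0=\{0,\dots,Z\}$ has an unknown parameter $\theta^z\in\mathbb R^d$ with $\|\theta^z\|\le S$, where $S\ge1$ is known. The parameter $\theta^0$ is the *baseline*.

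In round $t$ the learner sees a pool of $m$ individuals with features $x_{t,1},\dots,x_{t,m}$ of norm at most $1$. The features may depend on the past. The learner picks an action $a_t$ from $\mathcal A=\{a\in\mathcal Z_0^m:\|a\|_0\le L\}$ and observes the payoffs
$$y_{t,i}=\langle\theta^{a_{t,i}},x_{t,i}\rangle+\eta_{t,i},\qquad i=1,\dots,m .$$

**Noise.** Let $\mathcal H_t$ be the history up to and including the learner's choices in round $t$. We assume only that
$$\mathbb E[\exp(\gamma\eta_{t,i})\mid\mathcal H_t]\le\exp(\gamma^2/2)\qquad\text{for all }t,\ i\text{ and }\gamma\in\mathbb R. \tag{1}$$
The joint law of $(\eta_{t,i})_i$ is unknown and may depend on $\mathcal H_t$, including the action. We call the noise *independent* if these variables are also independent given $\mathcal H_t$.

**Regret.** Let $a_t^*$ maximize $\sum_i\langle\theta^{a_i},x_{t,i}\rangle$ over $\mathcal A$. The regret is
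$$\mathrm{Reg}_T=\sum_{t=1}^T\sum_{i=1}^m\langle\theta^{a^*_{t,i}}-\theta^{a_{t,i}},x_{t,i}\rangle .$$
Two actions differ on at most $2L$ individuals, so one round contributes at most $4LS$. The *minimax regret* is the smallest expected regret that a policy can guarantee over all pool sizes and all instances with $S=1$.

**Notation.** The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide logarithms of $T,Z,L,S$ and $1/\delta$, but never of $m$. We write $\|x\|_V^2=x^\top Vx$, and $M^\dagger$ for the pseudo-inverse of $M$.

## 3 Case of Independent Noise

C2UpUCB keeps a ridge estimate $\hat\theta^z$ and a regularized Gram matrix $V^z$ for each $z\in\mathcal Z_0$. It sets
$$\mathrm{UCB}^z_i=\langle\hat\theta^z,x_{t,i}\rangle+\beta\|x_{t,i}\|_{(V^z)^{-1}}$$
and takes the action that maximizes $\sum_i(\mathrm{UCB}_i^{a_i}-\mathrm{UCB}_i^0)$.

The pool size enters its analysis because all untreated individuals are used to estimate $\theta^0$. We use only a *control group*: the $L$ untreated individuals with the largest $\|x_{t,i}\|_{(V^0)^{-1}}$, or all of them if there are fewer than $L$.

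**Proposition 1.** *Let the noise be independent, and put $\Lambda=\log(1+LTS^2)$. Run C2UpUCB with control groups, ridge parameter $d/S^2$ and $\beta=\sqrt d+\sqrt{2\log((Z+1)/\delta)+d\Lambda}$. With probability at least $1-\delta$,*
$$\mathrm{Reg}_T\le4\beta\sqrt{(Z+1)dLT\Lambda}+8S(Z+1)dL\Lambda=\tilde O\big(d\sqrt{ZLT}+SdZL\big).$$

This answers the question about $m$. The proof (Appendix A.1) uses standard tools, and the result serves as our reference point for correlated noise.

## 4 Lower Bounds

Say that a policy has *spread* at most $n$ if, whenever every feature vector in the pool occurs at least $L$ times, its action contains at most $n$ distinct pairs $(x_{t,i},a_{t,i})$ with $a_{t,i}\ne0$.

An *index policy* ranks the pairs (feature vector, treatment) in each round and fills its budget from the top of the ranking, possibly discarding pairs below a threshold. The ranking may be random and may depend on the past in any way. Every index policy has spread at most $1$. Examples are C2UpUCB with any tuning, and Thompson sampling with one parameter draw per round, provided that ties are broken by an order on the pairs.

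We use the following condition on the horizon:
$$Z=1\ \text{ and }\ T\ge d^2,\qquad\text{or}\qquad Z\ge2,\ \ d\ge4\ \text{ and }\ T\ge d^2L^2Z^5. \tag{2}$$

**Theorem 1.** *Assume (2), and fix a policy. Each statement below holds for some instance with $S=1$, standard Gaussian noise variables, known baseline $\theta^0=0$, and features announced in advance.*

*(a) If $m\ge2^dL$, then with independent noise, $\mathbb E[\mathrm{Reg}_T]\ge\frac1{48}\,d\sqrt{ZLT}$.*

*(b) If $m\ge2L$, then with correlated noise, $\mathbb E[\mathrm{Reg}_T]\ge\frac1{48}\,L\sqrt{dZT}$.*

*(c) If $m\ge2^dL$ and the policy has spread at most $n$, then with correlated noise, $\mathbb E[\mathrm{Reg}_T]\ge\frac1{48}\,dL\sqrt{ZT/n}$.*

The proof is in Appendix B. The correlation in (b) and (c) is simple and may be disclosed to the learner: individuals with the same features and the same treatment share their noise.

Parts (a) and (b) together give $\Omega(\sqrt{d(d+L)ZLT})$. Part (c) with $n=1$ shows that the bound $dL\sqrt{ZT}$ of Hsieh et al. is tight for index policies, however their confidence intervals are built. It also shows that a policy can match (a) and (b) only if its spread is $\tilde\Omega(\min(d,L))$.

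## 5 Case of Correlated Noise

We now match the lower bound. This takes a new estimator and a new rule for choosing the batch.

### 5.1 Estimating the Payoffs

Each $z\in\mathcal Z_0$ has its own estimator, and we drop the superscript $z$. It starts from
$$\hat\theta_0=0,\qquad V_0=(d/S^2)I,\qquad N_0=LS^2 .$$
In round $t$ it receives a group of $n_t\le L$ individuals who were given $z$. The group is fixed before the payoffs are seen. Let $X\in\mathbb R^{n_t\times d}$ hold their features as rows, and let $y$ hold their payoffs. Define
$$W=XV_{t-1}^{-1/2},\qquad R_t=(W^\top W)^{1/2},\qquad U=WR_t^\dagger .$$
Thus $W=UR_t$ is the polar decomposition of $W$, with $\|U\|\le1$ and $U^\top W=R_t$. The update is
$$\begin{aligned}
N_t&=N_{t-1}+n_t,\qquad\alpha_t=\sqrt{d/N_t},\\
V_t&=V_{t-1}^{1/2}(I+\alpha_tR_t)V_{t-1}^{1/2},\\
\hat\theta_t&=\hat\theta_{t-1}+\alpha_tV_{t-1}^{-1/2}(I+\alpha_tR_t)^{-1}U^\top(y-X\hat\theta_{t-1}).
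\end{aligned}\tag{3}$$
If the group is empty, then $R_t=0$ and nothing changes.

Recursive least squares has the same form, with $R_t^2$ in place of $\alpha_tR_t$ and $W$ in place of $\alpha_tU$. Its noise term is $W^\top\eta$, and correlation can inflate the second moment of this term by a factor $n_t$. In (3) the noise term has norm at most $\alpha_t\|\eta\|$, and $\mathbb E\|\eta\|^2\le n_t$ under any correlation.

### 5.2 Choosing the Batch

A *plan* $\sigma$ gives each individual a label in $\mathcal Z_0\cup\{\bot\}$. At most $L$ labels lie in $\{1,\dots,Z\}$, and at most $L$ equal $0$. Label $0$ marks the control group. Label $\bot$ marks an untreated individual whose payoff will be ignored. The action $a(\sigma)$ is obtained by replacing $\bot$ with $0$, and $G^z(\sigma)$ is the set of individuals labelled $z$.

In round $t$, let $w_i^z=(V^z_{t-1})^{-1/2}x_{t,i}$. For a set $G$ of individuals, let
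$$F^z(G)=\operatorname{tr}\Big[\Big(\sum_{i\in G}w_i^z(w_i^z)^\top\Big)^{1/2}\Big]$$
be the nuclear norm of the matrix with rows $w^z_i$, $i\in G$. The value of a plan is its estimated uplift plus a bonus:
$$\mathcal I_t(\sigma)=\sum_i\big\langle\hat\theta_{t-1}^{a_i(\sigma)}-\hat\theta^0_{t-1},\,x_{t,i}\big\rangle+B\sum_{z\in\mathcal Z_0}F^z(G^z(\sigma)). \tag{4}$$
The bonus rewards diversity. A group of $L$ identical unit vectors has nuclear norm $\sqrt L$, whereas $L$ orthogonal ones have nuclear norm $L$.

---
**Algorithm 1: NucUp**

1. **Input:** budget $L$, horizon $T$, norm bound $S$, bonus weight $B$.
2. **for** $t=1,\dots,T$ **do**
3. &emsp;Observe the features and set $\sigma\leftarrow(\bot,\dots,\bot)$.
4. &emsp;While some plan $\sigma'$ differs from $\sigma$ in at most three labels and has $\mathcal I_t(\sigma')>\mathcal I_t(\sigma)+1/T$, set $\sigma\leftarrow\sigma'$.
5. &emsp;Take action $a(\sigma)$.
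6. &emsp;For each $z\in\mathcal Z_0$, apply (3) to the group $G^z(\sigma)$.
---

### 5.3 Regret Bound

Put
$$\ell=1+\log(1+T),\qquad\iota=1+\log\ell+4\log\frac{Z+1}{\delta}.$$

**Theorem 2.** *Let $B=\sqrt{\iota(2d\ell+L)}$. Under condition (1) alone, with probability at least $1-\delta$, the regret of NucUp satisfies*
$$\mathrm{Reg}_T\le24\,\ell\,\sqrt{\iota\,d\,(2d\ell+L)(Z+1)L\big(2T+(Z+1)S^2\big)}+3L .$$
*On the same event, the number of evaluations of (4) is polynomial in $m,d,Z,L,S,T$ and $\log(1/\delta)$.*

The bonus in (4) need not cover the estimation error. An individual who resembles several members of the batch adds little to the nuclear norm, even if its payoff is badly estimated. In that case, however, the batch already measures the direction in which the estimate is wrong, and the update corrects it. Lemma 3 makes this precise. It bounds each individual's estimation error by its marginal bonus plus a term that measures the progress of the current update. Lemma 2 bounds the total progress.

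Taking $\delta=1/T$ in the upper bounds and comparing with Theorem 1 gives the rates in Table 1.

**Corollary 1.** *Assume (2). The minimax regret is $\tilde\Theta(\sqrt{d(d+L)ZLT})$. If also $T\ge ZL$, the minimax regret under independent noise is $\tilde\Theta(d\sqrt{ZLT})$. Both statements hold with a known or an unknown baseline.*

The rate that Hsieh et al. derived under independence is therefore the optimal rate *without* independence, although their algorithm does not attain it there.

## 6 Other Constraints

A campaign may face constraints beyond a total budget, such as a quota for each region. Under independent noise with a known baseline, the rate $d\sqrt{LT}$ is attainable for every family of feasible sets of size $L$ (Takemura et al., 2021). Under correlated noise, the form of the constraint matters. In the next statement, both the learner and the optimal action obey the constraint.

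**Proposition 2.** *(a) Theorem 2 remains true if the treated set must be independent in a given matroid of rank at most $L$, which may change from round to round.*

*(b) Let $Z=1$, $T\ge d^2$ and $m\ge2^dL$. If all individuals treated in a round must have the same features, every policy has $\mathbb E[\mathrm{Reg}_T]\ge\frac1{48}dL\sqrt T$ on some instance.*

## 7 Related Work

With $Z=1$ and a known baseline, our model is a linear semi-bandit with a cardinality constraint. We compare with that literature and then record the origins of the techniques.

**Linear Semi-Bandits.** Qin et al. (2014) introduced the index policy C²UCB. Takemura and Ito (2019) refined its analysis, and Takemura et al. (2021) obtained the rate $\tilde\Theta(d\sqrt{LT}+dL)$, which contains the case $Z=1$ of Theorem 1(a). Proposition 1 combines control groups with the separate treatment of high-uncertainty rounds found in that work and in Chan et al. (2021).

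The two papers of Takemura and coauthors state their noise assumption one payoff at a time, as in (1). Their confidence sets come from Abbasi-Yadkori et al. (2011), which requires each noise variable to be sub-Gaussian given also the preceding ones in the same round. Their bounds must be read under this stronger condition. Under (1) alone, Theorem 1(b) rules out $\tilde O(d\sqrt{LT}+dL)$, and Theorem 1(c) shows that C²UCB has regret $\Omega(dL\sqrt T)$.

**Correlated Semi-Bandits.** Without features, Kveton et al. (2015) treat arbitrary correlation, while Degenne and Perchet (2016) and Zhou et al. (2024) give covariance-dependent bounds. For a general function class $\mathcal F$, Qin and Zhang (2026) obtain the minimax rate $\sqrt{LmT\log|\mathcal F|}$ up to logarithms, without independence. These bounds grow polynomially with the number of items.

**Diverse Batches.** Takemura and Ito (2019) observed that index policies fill a batch from a single cluster, which slows the early rounds. Desautels et al. (2014) and Chan et al. (2021) diversify by updating the uncertainty within a batch. Theorems 1(c) and 2 show that under correlated noise, diversity changes the leading term of the regret.

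**Techniques.** Our lower bounds combine the hypercube instance (Lattimore and Szepesvári, 2020, Chapter 24), a division into phases (Chu et al., 2011), and shared noise (Kveton et al., 2015; Hsieh et al., 2022). For groups of size one, update (3) is a regression weighted by inverse uncertainty, as in He et al. (2022). Tracking $\|\theta-\hat\theta_t\|_{V_t}^2$ by a recursion goes back to Dani et al. (2008). Charging regret to the progress of an estimator is in the spirit of Foster and Rakhlin (2020).

The nuclear norm of a batch was used to encourage diversity by Cui et al. (2020). Its submodularity, which underlies Lemma 3(a), follows from Friedland and Gaubert (2013). Our exchange argument follows the analysis of local search by Fisher et al. (1978).

## 8 Concluding Remarks

Arbitrary correlation within a batch multiplies the minimax regret by $\sqrt{1+L/d}$, up to logarithms, whereas index policies lose $\sqrt L$. Three questions remain. The logarithmic factors in Theorem 2 are not optimized. The term $d\sqrt{ZLT}$ is shown to be necessary only for exponentially large pools. For several treatments, our lower bounds need a horizon polynomial in $L$, and we do not know the rate for shorter horizons.

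## Appendix A: Proofs of the Upper Bounds

After Proposition 1, we prove Theorem 2 in three steps.

1. We bound the total bonus and the total progress of each estimator (Appendix A.2).
2. We relate individual estimation errors to changes in the nuclear norm (Appendix A.3).
3. We use local optimality to bound the regret of one round, and then sum (Appendix A.4).

### A.1 Independent Noise: Proof of Proposition 1

We use Theorem 2 of Abbasi-Yadkori et al. (2011). Consider a sequence of linear observations with predictable covariates and conditionally $1$-sub-Gaussian noise. With probability at least $1-\delta'$, the ridge estimate with parameter $\lambda$ satisfies, at all times,
$$\|\theta-\hat\theta\|_V\le\sqrt\lambda\,\|\theta\|+\sqrt{2\log(1/\delta')+\log(\det V/\lambda^d)} .$$
By independence, this applies to each $z$ after ordering the members of each group arbitrarily. Each estimator receives at most $LT$ observations, so the AM–GM inequality gives $\log(\det V^z/\lambda^d)\le d\Lambda$. Take $\delta'=\delta/(Z+1)$. With probability at least $1-\delta$, we then have $\|\theta^z-\hat\theta^z\|_{V^z}\le\beta$ for all $z$ and all rounds.

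Fix a round on this event. Let $a=a_t$, $a^*=a^*_t$ and $\mathcal D=\{i:a_i\ne a_i^*\}$. The choice of $a$ gives $\sum_{i\in\mathcal D}\mathrm{UCB}_i^{a_i^*}\le\sum_{i\in\mathcal D}\mathrm{UCB}_i^{a_i}$. Hence the regret of the round is at most $2\beta\sum_{i\in\mathcal D}\|x_{t,i}\|_{(V^{a_i})^{-1}}$.

Let $G^z$ be the group used to update estimator $z$, and put
$$q_t^z=\sum_{i\in G^z}\|x_{t,i}\|^2_{(V^z)^{-1}},\qquad q_t=\sum_zq_t^z .$$
At most $L$ members of $\mathcal D$ are untreated, so their widths sum to at most those of the control group. The groups have at most $2L$ members in total. By Cauchy–Schwarz, the regret of the round is at most $2\beta\sqrt{2Lq_t}$.

The round multiplies $\det V^z$ by at least $1+q_t^z$. Therefore
$$\sum_t\min(1,q_t)\le2\sum_{t,z}\log(1+q_t^z)\le2(Z+1)d\Lambda .$$
Rounds with $q_t>1$ cost at most $4LS$ each, which gives the second term of the bound. Cauchy–Schwarz over the other rounds gives the first. ∎

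### A.2 Properties of the Estimator

Fix $z$ and drop it from the notation. Since $V_{t-1}\succeq V_0$, we have $\|R_t\|^2\le\|W\|_F^2\le LS^2/d\le\alpha_t^{-2}$. Thus
$$0\preceq\alpha_tR_t\preceq I. \tag{5}$$

**Lemma 1.** $\sum_{t=1}^T\alpha_t\operatorname{tr}R_t\le4d\ell$.

*Proof.* From $R_t=U^\top W$ we get $R_tV_{t-1}^{1/2}=U^\top X$. Cauchy–Schwarz for the Frobenius inner product gives
$$\operatorname{tr}V_t=\operatorname{tr}V_{t-1}+\alpha_t\operatorname{tr}(V_{t-1}^{1/2}U^\top X)\le\operatorname{tr}V_{t-1}+\alpha_t\sqrt{n_t\operatorname{tr}V_{t-1}} .$$
So in each round $\sqrt{\operatorname{tr}V_t}$ increases by at most $\alpha_t\sqrt{n_t}\le\sqrt d/S\le\sqrt{\operatorname{tr}V_0}$. Hence $\operatorname{tr}V_T\le(1+T)^2\operatorname{tr}V_0$. As $V_0$ is a multiple of the identity, AM–GM gives $\det V_T\le(1+T)^{2d}\det V_0$.

By (5) and the inequality $\log(1+x)\ge x/2$ on $[0,1]$,
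$$\tfrac12\sum_t\alpha_t\operatorname{tr}R_t\le\sum_t\log\det(I+\alpha_tR_t)=\log\frac{\det V_T}{\det V_0}\le2d\log(1+T).\qquad∎$$

Define the normalized error and the progress term by
$$f_t=V_t^{1/2}(\theta-\hat\theta_t),\qquad h_t=f_{t-1}^\top R_tf_{t-1}.$$

**Lemma 2.** *With probability at least $1-\delta/(Z+1)$, for all $0\le t\le T$,*
$$\|f_t\|^2+\tfrac12\sum_{r=1}^t\alpha_rh_r\le d\ell\iota .$$

*Proof.* Let $\eta$ be the noise vector of the group in round $t$, so that $y-X\hat\theta_{t-1}=Wf_{t-1}+\eta$. By (3) and $U^\top W=R_t$,
$$V_{t-1}^{1/2}(\theta-\hat\theta_t)=(I+\alpha_tR_t)^{-1}(f_{t-1}-\alpha_tU^\top\eta).$$
Put $P=(I+\alpha_tR_t)^{-1/2}$, $u=Pf_{t-1}$ and $v=\alpha_tPU^\top\eta$. The formula for $V_t$ then gives $\|f_t\|^2=\|u-v\|^2$. By (5) and the inequality $1/(1+x)\le1-x/2$ on $[0,1]$,
$$\|u\|^2\le\|f_{t-1}\|^2-\tfrac12\alpha_th_t . \tag{6}$$

Let $\nu_t=\alpha_t^2n_t$, and write $\mathbb E_t$ for expectation given $\mathcal H_t$. The quantities $u,P,U,\alpha_t,\nu_t,h_t$ are $\mathcal H_t$-measurable. We claim that
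$$\mathbb E_te^{\gamma\langle u,v\rangle}\le e^{\gamma^2\nu_t\|u\|^2/2}\quad(\gamma\in\mathbb R),\qquad\mathbb E_te^{\gamma\|v\|^2}\le(1-2\gamma\nu_t)^{-1/2}\quad(0\le2\gamma\nu_t<1). \tag{7}$$
Both are trivial if $n_t=0$.

For the first, write $\langle u,v\rangle=\langle c,\eta\rangle$ with $c=\alpha_tUPu$. Then $\|c\|_1^2\le n_t\|c\|^2\le\nu_t\|u\|^2$. The variable $\langle c,\eta\rangle$ is a convex combination of the variables $\pm\|c\|_1\eta_i$, so Jensen's inequality and (1) give the claim.

For the second, $\|v\|^2$ is at most the average of the variables $\nu_t\eta_i^2$. By Jensen's inequality, it suffices that $\mathbb E_te^{s\eta_i^2}\le(1-2s)^{-1/2}$ for $0\le s<1/2$. This follows from (1) by writing $e^{s\eta_i^2}$ as the expectation of $e^{\sqrt{2s}\,\zeta\eta_i}$ over a standard Gaussian $\zeta$.

Let $\kappa_t=d+\sum_{r\le t}\nu_r$ and $\mu=1/(4\kappa_t)$. By Cauchy–Schwarz and (7),
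$$\begin{aligned}\mathbb E_te^{\mu\|u-v\|^2}&\le e^{\mu\|u\|^2}\big(\mathbb E_te^{-4\mu\langle u,v\rangle}\big)^{1/2}\big(\mathbb E_te^{2\mu\|v\|^2}\big)^{1/2}\\&\le e^{(\mu+4\mu^2\nu_t)\|u\|^2}(1-4\mu\nu_t)^{-1/4}.\end{aligned}$$
Here $1-4\mu\nu_t=\kappa_{t-1}/\kappa_t$, and $\mu+4\mu^2\nu_t\le\mu(1+\nu_t/\kappa_{t-1})=1/(4\kappa_{t-1})$. Together with (6), this shows that
$$M_t=\Big(\frac d{\kappa_t}\Big)^{1/4}\exp\Big(\frac{\|f_t\|^2}{4\kappa_t}+\sum_{r\le t}\frac{\alpha_rh_r}{8\kappa_{r-1}}\Big)$$
is a nonnegative supermartingale. Since $\|f_0\|^2\le d$, we have $M_0\le e^{1/4}$.

By Ville's inequality, with the stated probability $M_t\le e^{1/4}(Z+1)/\delta$ for all $t$. Taking logarithms and using $\kappa_{r-1}\le\kappa_t$,
$$\|f_t\|^2+\tfrac12\sum_{r\le t}\alpha_rh_r\le\kappa_t\Big(1+\log\frac{\kappa_t}d+4\log\frac{Z+1}\delta\Big).$$
Finally, $\kappa_t=d+d\sum_{r\le t}n_r/N_r\le d+d\log(N_T/N_0)\le d\ell$. ∎

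### A.3 Properties of the Nuclear Norm

Let $w_1,\dots,w_m\in\mathbb R^d$. For a set $G$, put $R(G)=(\sum_{j\in G}w_jw_j^\top)^{1/2}$ and $F(G)=\operatorname{tr}R(G)$. Fix $G$ and write $R=R(G)$. Define the *gain* of $i\notin G$ and the *share* of $j\in G$ by
$$g_i=F(G+i)-F(G),\qquad s_j=w_j^\top R^\dagger w_j .$$
The shares sum to $\operatorname{tr}(R^\dagger R^2)=F(G)$.

**Lemma 3.** *The following hold for $i\notin G$ and $j\in G$.*

*(a) $F(G-j)\ge F(G)-s_j$ and $F(G+i-j)\ge F(G)+g_i-s_j$.*

*(b) If $2\|f\|^2\le B^2$ and $h=f^\top Rf$, then*
$$|\langle f,w_i\rangle|\le Bg_i+h/B,\qquad|\langle f,w_j\rangle|\le Bs_j+h/B .$$

*Proof.* We start with a rank-one estimate. Let $A\succeq0$, $Q=(A+ww^\top)^{1/2}$ and $D=Q-A^{1/2}$. The square root is operator monotone, so $0\preceq D\preceq Q$. We claim that
$$\operatorname{tr}D\le w^\top Q^\dagger w\le2\operatorname{tr}D. \tag{8}$$
The range of $Q$ contains $w$ and the range of $A$. Restricting to it, we may assume that $Q$ is invertible. From $A=(Q-D)^2$ we get $ww^\top=QD+DQ-D^2$. Multiplying by $Q^{-1}$ and taking traces,
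$$w^\top Q^{-1}w=2\operatorname{tr}D-\operatorname{tr}(DQ^{-1}D).$$
The matrix $C=Q^{-1/2}DQ^{-1/2}$ satisfies $0\preceq C\preceq I$, so $0\preceq C^2\preceq C$. Hence $0\preceq DQ^{-1}D\preceq D$, which proves (8).

(a) Let $G'$ be $G$ or $G+i$. By (8), $F(G')-F(G'-j)\le w_j^\top R(G')^\dagger w_j$. For $M\succeq0$ and $w$ in the range of $M$,
$$w^\top M^\dagger w=\sup_v\,\big(2\langle w,v\rangle-v^\top Mv\big).$$
Since $R(G')\succeq R$ and $w_j$ lies in the range of $R$, this gives $w_j^\top R(G')^\dagger w_j\le s_j$.

(b) Let $Q=R(G+i)$ and $D=Q-R$, so that $D\succeq0$ and $\operatorname{tr}D=g_i$. By Cauchy–Schwarz and (8),
$$\langle f,w_i\rangle^2\le(w_i^\top Q^\dagger w_i)(f^\top Qf)\le2g_i\big(h+g_i\|f\|^2\big)\le2g_ih+B^2g_i^2\le(Bg_i+h/B)^2 .$$
Likewise, $\langle f,w_j\rangle^2\le s_jh\le(Bs_j+h/B)^2$. ∎

### A.4 Correlated Noise: Proof of Theorem 2

Let $\mathcal E$ be the event that Lemma 2 holds for every $z\in\mathcal Z_0$. It has probability at least $1-\delta$. On $\mathcal E$ we have $2\|f_t^z\|^2\le B^2$ for all $t$ and $z$. Put
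$$F_t=\sum_z\operatorname{tr}R_t^z,\qquad H_t=\sum_zh_t^z .$$

**Lemma 4.** *On $\mathcal E$, the regret of round $t$ is at most $4BF_t+4LH_t/B+3L/T$.*

*Proof.* Let $\sigma$ be the chosen plan, and write $a=a(\sigma)$, $a^*=a_t^*$ and $G^z=G^z(\sigma)$. Apply Appendix A.3 to each group $G^z$ with the vectors $w_i^z$, noting that $R(G^z)=R_t^z$. Let $g_i^z$ be the gain of $i\notin G^z$. Let $s_i$ be the share of $i$ in its own group, with $s_i=0$ if $\sigma_i=\bot$. Then $\sum_is_i=F_t$.

If $|G^0|=L$, let $j_0$ be a member of $G^0$ with the smallest share, so that $s_{j_0}\le F_t/L$.

Let $\mathcal D=\{i:a_i\ne a_i^*\}$, which has at most $2L$ elements. Define
$$\hat\Delta_i=\langle\hat\theta_{t-1}^{a_i^*}-\hat\theta_{t-1}^{a_i},x_{t,i}\rangle,\qquad\varepsilon_i^z=\langle\theta^z-\hat\theta^z_{t-1},x_{t,i}\rangle=\langle f_{t-1}^z,w_i^z\rangle .$$
The regret of the round equals
$$\sum_{i\in\mathcal D}\big(\hat\Delta_i+\varepsilon_i^{a_i^*}\big)-\sum_{i\in\mathcal D}\varepsilon_i^{a_i}. \tag{9}$$

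**The first sum.** Let $\mathcal D_{\rm in}=\{i\in\mathcal D:a_i=0\}$ and $\mathcal D_{\rm out}=\{i\in\mathcal D:a_i^*=0\}$. Each has at most $L$ elements. Partition $\mathcal D$ into blocks by pairing as many elements of $\mathcal D_{\rm in}$ as possible with elements of $\mathcal D_{\rm out}$, and leaving all others as singletons.

Changing $a$ to $a^*$ on one block respects the budget. Indeed, an element of $\mathcal D_{\rm in}$ is unpaired only if $\|a\|_0<\|a^*\|_0\le L$.

For a block $J$, form a plan $\sigma^J$ by giving each $i\in J$ the label $a_i^*$. If the control group now has $L+1$ members, then it was full and has lost none, and we also relabel $j_0$ as $\bot$. At most three labels change. Every group gains at most one member and loses at most one. The stopping rule of Algorithm 1 and Lemma 3(a) therefore give
$$\frac1T\ge\mathcal I_t(\sigma^J)-\mathcal I_t(\sigma)\ge\sum_{i\in J}\big(\hat\Delta_i+Bg_i^{a_i^*}-Bs_i\big)-\frac{BF_t}L\,|J\cap\mathcal D_{\rm out}| .$$
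Sum over the at most $2L$ blocks. Lemma 3(b) gives $\varepsilon_i^{a_i^*}\le Bg_i^{a_i^*}+H_t/B$ for $i\in\mathcal D$, so
$$\sum_{i\in\mathcal D}\big(\hat\Delta_i+\varepsilon_i^{a_i^*}\big)\le2BF_t+\frac{2LH_t}B+\frac{2L}T. \tag{10}$$

**The second sum.** Let $i\in\mathcal D$. If $\sigma_i\ne\bot$, then $|\varepsilon_i^{a_i}|\le Bs_i+H_t/B$ by Lemma 3(b).

If $\sigma_i=\bot$, consider the plan that moves $i$ into the control group and removes $j_0$ if that group is full. The action is unchanged, so the stopping rule and Lemma 3(a) give $Bg_i^0\le BF_t/L+1/T$. By Lemma 3(b),
$$|\varepsilon_i^0|\le BF_t/L+1/T+H_t/B .$$
There are at most $L$ such $i$, since they lie in $\mathcal D_{\rm in}$. Altogether,
$$\sum_{i\in\mathcal D}|\varepsilon_i^{a_i}|\le2BF_t+\frac{2LH_t}B+\frac LT. \tag{11}$$
Inserting (10) and (11) into (9) proves the lemma. ∎

*Proof of Theorem 2.* Work on $\mathcal E$. Since $\alpha_t^z\ge\alpha_T^z$, Lemmas 1 and 2 give
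$$\sum_t\operatorname{tr}R_t^z\le\frac{4d\ell}{\alpha_T^z},\qquad\sum_th_t^z\le\frac{2d\ell\iota}{\alpha_T^z}.$$
Summing Lemma 4 over $t$ and using $L\iota\le B^2$,
$$\mathrm{Reg}_T\le\Big(16B+\frac{8L\iota}B\Big)d\ell\sum_z\frac1{\alpha_T^z}+3L\le24B\ell\sqrt d\,\sum_z\sqrt{N_T^z}+3L .$$
The groups of one round have at most $2L$ members in total, so $\sum_zN_T^z\le2LT+(Z+1)LS^2$. Cauchy–Schwarz over $z$ gives the regret bound.

For the running time, Lemma 2 and $V_t^z\succeq V_0$ give $\|\hat\theta_t^z\|\le S(1+\sqrt{\ell\iota})$. Also $F^z(G)\le\sum_{i\in G}\|w_i^z\|\le|G|S$. Hence every plan has value at most $2LS(1+\sqrt{\ell\iota}+B)$. The search starts at value $0$, gains more than $1/T$ per move, and examines at most $m^3(Z+2)^3$ plans per move. ∎

### A.5 Matroid Constraints: Proof of Proposition 2(a)

Restrict the plans to those whose treated set is independent. Only the choice of blocks in Lemma 4 has to change.

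Let $A$ and $A^*$ be the sets treated by $a$ and $a^*$, and extend them to bases $\bar A$ and $\bar A^*$. By Brualdi (1969), there is a bijection $\pi:\bar A^*\setminus\bar A\to\bar A\setminus\bar A^*$ such that $\bar A+i-\pi(i)$ is a basis for every $i$ in its domain.

Let $i\in\mathcal D_{\rm in}=A^*\setminus A$. If $i\notin\bar A$ and $\pi(i)\in A$, pair $i$ with $\pi(i)\in\mathcal D_{\rm out}$. Then $A+i-\pi(i)$ is independent. Otherwise $A+i$ is contained in a basis, and we leave $i$ unpaired. All remaining elements of $\mathcal D$ are singletons, and changing one of them does not enlarge $A$. Every $\sigma^J$ is thus feasible, and the rest of the proof is unchanged. ∎

## Appendix B: Proofs of the Lower Bounds

We prove one lemma for a family of instances, and then obtain each bound by choosing its parameters.

### B.1 A General Lower Bound

Assume (2). Let $d'=d$ if $Z=1$, and $d'=d-3$ otherwise, so that $d'\ge d/4$. Fix a divisor $k$ of $d'$ and an integer $n\ge1$. Split $\{1,\dots,d'\}$ into blocks of size $k$.

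**Phases.** There is one phase for each pair $(z,b)$ of a treatment $z\ge1$ and a block $b$. This makes $p=Zd'/k\le T$ phases. Each lasts $\tau=\lfloor T/p\rfloor\ge T/(2p)$ rounds. Any remaining rounds have zero features and are ignored below. Set
$$\Delta=\sqrt{\frac p{8nT}} .$$

**Features and parameters.** If $Z\ge2$, define
$$\varphi_z=\tfrac12\big(\cos\tfrac{2\pi z}Z,\ \sin\tfrac{2\pi z}Z,\ 1\big),\qquad\psi_z=\tfrac12\big(\cos\tfrac{2\pi z}Z,\ \sin\tfrac{2\pi z}Z,\ -1\big).$$
Then $\langle\varphi_z,\psi_{z'}\rangle=-\frac12\sin^2(\pi(z-z')/Z)$. This is $0$ if $z'=z$, and at most $-2/Z^2$ otherwise. If $Z=1$, these three coordinates are omitted.

For $u\in\{\pm1\}^b$, let $\bar u\in\mathbb R^{d'}$ be its extension by zeros. In phase $(z,b)$, the pool consists of the $2^k$ vectors $(\varphi_z,\bar u/\sqrt{2k})$, each repeated at least $L$ times. This requires $m\ge2^kL$.

The instances are indexed by $\omega\in\{\pm1\}^{Z\times d'}$, with
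$$\theta^0=0,\qquad\theta^z=(\psi_z,\ \Delta\sqrt{2k}\,\omega^z).$$
The features have norm at most $1$, and $\|\theta^z\|^2\le\frac12+Zd'^2/(4nT)\le1$ by (2). In phase $(z,b)$, giving treatment $z'\ge1$ to an individual of type $u$ has expected payoff
$$\langle\varphi_z,\psi_{z'}\rangle+\Delta\sum_{j\in b}\omega_j^{z'}u_j . \tag{12}$$

**Noise.** In the *independent* model, every individual has its own standard Gaussian noise. In the *shared* model, each round has one independent standard Gaussian for each feature vector and each $z'\in\mathcal Z_0$. It is shared by all individuals with that vector who receive $z'$.

In both models, the payoffs of the treated individuals amount to a collection of independent Gaussians of unit variance, which we call *readings*. There is one reading per treated individual in the first model, and one per distinct pair of feature vector and treatment in the second. The untreated payoffs are independent of the readings, and their law does not depend on $\omega$.

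**Lemma 5.** *Fix either noise model. Suppose that on every instance, in every round of every phase $(z,b)$, the policy obtains at most $n$ readings with treatment $z$. Then for some $\omega$,*
$$\mathbb E_\omega[\mathrm{Reg}_T]\ge\frac{\Delta kLT}4\ge\frac L{12}\sqrt{\frac{Zd'kT}n}.$$

*Proof.* The second inequality follows from the definition of $\Delta$. For the first, let $\bar{\mathbb E}$ denote expectation with $\omega$ drawn uniformly.

Let $O_{z,b}$ count the individuals given treatment $z$ during the phases $(z',b)$ with $z'\ne z$, and let $O=\sum_{z,b}O_{z,b}$. If $Z=1$, then $O=0$. If $Z\ge2$, condition (2) gives
$$\Delta kL\le dL\sqrt{Z/(8T)}\le1/Z^2 . \tag{13}$$
By (12), each individual counted in $O$ then has expected payoff at most $-1/Z^2$.

The best expected reward in a round of phase $(z,b)$ is $\Delta kL$. For $j\in b$, let $\xi_{z,j}\in[-L\tau,L\tau]$ be the sum of $u_j$ over all individuals given treatment $z$ in that phase. Then
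$$\mathrm{Reg}_T\ge\Delta\sum_{z,j}\big(L\tau-\omega_j^z\xi_{z,j}\big)+O/Z^2, \tag{14}$$
and all terms on the right are nonnegative. If $\bar{\mathbb E}[O]>T$, then (13) and (14) give $\bar{\mathbb E}[\mathrm{Reg}_T]\ge\Delta kLT$, and we are done. Assume therefore that $\bar{\mathbb E}[O]\le T$.

Fix $(z,j)$ with $j\in b$, and let $\omega'$ be $\omega$ with the entry $\omega_j^z$ flipped. The flip shifts by $2\Delta$ the mean of each reading with treatment $z$ in a phase with block $b$. It changes no other reading. By the chain rule, the laws of the whole interaction satisfy
$$\mathrm{KL}(\mathbb P_\omega,\mathbb P_{\omega'})\le2\Delta^2\big(n\tau+\mathbb E_\omega[O_{z,b}]\big).$$
Averaged over $\omega$ and $(z,j)$, the right side is at most
$$2\Delta^2(nT/p+T/p)\le4\Delta^2nT/p=\tfrac12 .$$
By Pinsker's and Jensen's inequalities, the corresponding average of the total variation distances $\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega'})$ is at most $1/2$.

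Pairing each $\omega$ with $\omega'$,
$$\bar{\mathbb E}[\omega_j^z\xi_{z,j}]=\operatorname*{avg}_\omega\ \frac{\omega_j^z}2\big(\mathbb E_\omega\xi_{z,j}-\mathbb E_{\omega'}\xi_{z,j}\big)\le L\tau\,\operatorname*{avg}_\omega\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega'}).$$
There are $Zd'=pk$ pairs $(z,j)$. Inserting these bounds into (14) gives
$$\bar{\mathbb E}[\mathrm{Reg}_T]\ge\Delta\,pk\,L\tau/2\ge\Delta kLT/4.\qquad∎$$

### B.2 Proofs of Theorem 1 and Proposition 2(b)

We apply Lemma 5 and use $d'\ge d/4$.

**Theorem 1(a).** Take independent noise, $k=d'$ and $n=L$. Every policy obtains at most $L$ readings per round. The bound is $\frac1{12}d'\sqrt{ZLT}\ge\frac1{48}d\sqrt{ZLT}$.

**Theorem 1(b).** Take shared noise, $k=1$ and $n=2$. The pool has only two distinct vectors, so every policy satisfies the hypothesis. The bound is $\frac L{12}\sqrt{Zd'T/2}\ge\frac1{48}L\sqrt{dZT}$.

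**Theorem 1(c).** Take shared noise and $k=d'$. Every vector occurs at least $L$ times, so a policy of spread at most $n$ obtains at most $n$ readings per round. The bound is $\frac1{12}d'L\sqrt{ZT/n}\ge\frac1{48}dL\sqrt{ZT/n}$.

**Proposition 2(b).** Use the instances of part (c) with $Z=n=1$. Every policy that obeys the constraint has spread at most $1$. The optimal action treats $L$ copies of one vector, so it remains feasible and the regret is unchanged. ∎
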